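\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\title[Learning beyond the i.i.d.\ rate]{Learning beyond the i.i.d.\ rate from finitely generated iterated random functions}
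\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J05, 62C20, 68Q32, 28A80}
\keywords{Empirical risk minimization, Iterated random function, Minimax rate, Wasserstein distance}

\begin{document}

\begin{abstract}
Learning bounds for Markov data usually measure how much is lost relative to an i.i.d.\ sample. We ask whether a trajectory of a contractive iterated random function can be worth more than an i.i.d.\ sample from its invariant measure, and by how much. We consider chains driven by finitely many unknown $C^s$ maps, chosen with unknown probabilities. The choices are hidden, the graphs of the maps may meet in any manner, and the invariant measure may be singular. We first construct an algorithm that learns every hypothesis class with uniformly Lipschitz losses at the rate $n^{-\min\{s/D,1/2\}}$, where $D$ is the covering dimension of the set on which the chain lives. The rate is minimax optimal and has no logarithmic factor, even at $s=D/2$. For equally likely maps and $s<D$, the optimal rate is $n^{-s/D}$, which can be faster than $n^{-1/2}$. We then show that, in the full-dimensional model on $\R^d$ with $d\ge3$, the minimax rate for i.i.d.\ data is only $n^{-s/(2s+d-2)}$, while empirical risk minimization can be as slow as $n^{-1/d}$.
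\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $\mathsf X$ be a space of inputs, $\mathsf Y$ a space of outputs, and $\sfZ\subseteq\mathsf X\times\mathsf Y$ the set of possible observations. A supervised learning problem consists of a hypothesis class $\HH\subseteq\mathsf Y^{\mathsf X}$ and a loss function $\LL:\mathsf Y\times\mathsf Y\to[0,\infty)$. Put $\LL_h(x,y):=\LL(h(x),y)$. From training data $Z_0,\dots,Z_n$, a learning algorithm has to select a hypothesis with small excess risk
$$\ex_\pi(h):=\pi(\LL_h)-\inf_{\bar h\in\HH}\pi(\LL_{\bar h}),$$
where $\pi$ is an unknown probability measure on $\sfZ$. In the classical theory the data are i.i.d.\ with law $\pi$. Sandri\'c \cite{San} considers data generated by a contractive iterated random function with invariant measure $\pi$, and studies approximate empirical risk minimization (ERM) through the Rademacher complexities of $\HH$. His leading example is the scheme for generating images described in \cite{DF}, in which only finitely many maps are iterated.

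\begin{definition}[Finitely generated iterated random function]
Let $f=(f_1,\dots,f_k)$ be measurable maps of $\sfZ$ into itself, and let $p$ be a probability measure on $[k]:=\{1,\dots,k\}$. Let $\{\vartheta_t\}_{t\ge1}$ be i.i.d.\ with law $p$ and independent of $Z_0$. The Markov chain
$$Z_t:=f_{\vartheta_t}(Z_{t-1}),\qquad t\ge1,$$
is called the iterated random function generated by the \emph{system} $(f,p)$.
\end{definition}

Started from a point, such a chain stays in a countable set. If $\pi$ has no atoms, the law of $Z_t$ is therefore singular with respect to $\pi$ for every $t$. This is an obstacle to the usual mixing arguments. It is also a source of information, since each pair $(Z_{t-1},Z_t)$ lies on the graph of one of the maps. ERM ignores the order of the data and does not use this information. This suggests the following question.

\begin{quote}
\emph{If neither the maps, nor their probabilities, nor the indices $\vartheta_t$ are known, can one learn faster from the trajectory than from an i.i.d.\ sample of $\pi$? What is the best possible rate?}
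\end{quote}

We show that one can, and we determine the rate. The main difficulty is that the system is not identifiable. Where two graphs meet, their branches can be reconnected, so many different systems fit the data exactly. We impose no separation or transversality condition to exclude this, and no density or lower mass bound on $\pi$.

\section{Main results}\label{S2}

We first fix the notation. The space $\sfZ$ is identified with a closed subset of $\sfI:=[-1,1]^d$, with the Euclidean distance. We write $\Prob^\mu$ and $\E^\mu$ when $Z_0$ has law $\mu$, and $\PP(z,\cdot):=\sum_jp_j\delta_{f_j(z)}$ for the transition function. The $\mathrm L^1$-Wasserstein distance is
$$\W(\mu_1,\mu_2):=\sup_{\Lip(\phi)\le1}|\mu_1(\phi)-\mu_2(\phi)|.$$
Repeated bisection gives nested partitions of $\sfI$ into $2^{id}$ cubes, $i\ge0$, which we call the cubes of generation $i$. The number of those that meet a set $V$ is denoted by $N_i(V)$.

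Fix $k\ge2$, $\ell\in(0,1)$, $s\ge1$ and $B\ge2$, and put $r:=\lceil s\rceil-1$. Let $\G$ be the set of maps $g:\sfI\to\R^d$ with $g(\sfZ)\subseteq\sfZ$ such that the partial derivatives of order $0,\dots,r$ of each component are bounded by $B$, and those of order $r$ are $(s-r)$-H\"older with constant $B$. The set $\G$ is compact in the uniform norm, and its elements have a common Lipschitz bound $L$. We use three assumptions. Apart from the smoothness of the maps, the first two are those of \cite{San}.

\medskip
\begin{description}
\item[(A1)] $f\in\G^k$ and $\sum_{j=1}^kp_j\Lip(f_j|_\sfZ)\le\ell$.
\item[(A2)] There is $\ell_\HH>0$ such that $\LL_h\le\ell_\HH$ and $\Lip(\LL_h)\le\ell_\HH$ for all $h\in\HH$.
\item[(A3)] There are $A,D>0$ and a closed set $K\subseteq\sfZ$ such that $\mu(K)=1$, $f_j(K)\subseteq K$ for all $j$, and $N_i(K)\le A2^{iD}$ for all $i\ge0$.
\end{description}
\medskip

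\noindent Assumption (A3) always holds with $K=\sfZ$, $A=1$ and $D=d$. Let $\M$ be the set of systems satisfying (A1), and let $\M^{\rm eq}$ be the subset on which $p_j=1/k$ for all $j$.

Under (A1) we have $\Lip(\PP\phi)\le\ell\,\Lip(\phi)$. Hence $\mu\mapsto\mu\PP$ contracts $\W$ by the factor $\ell$, and there is a unique invariant probability measure $\pi=\pi_{f,p}$.

Under (A2), any estimator $\hat\pi$ of $\pi$ yields a learning algorithm. Fix a sequence in $\HH$ whose losses are uniformly dense in $\{\LL_h:h\in\HH\}$, and let $\hat h$ be its first element with $\ex_{\hat\pi}(\hat h)\le\ell_\HH/n$. Then
\begin{equation}\label{PLUG}
\ex_\pi(\hat h)\le\ell_\HH\bigl(2\W(\hat\pi,\pi)+1/n\bigr).
\end{equation}

Throughout, $n\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d,k,\ell,s,B,A,D$ and may change from line to line. Our first result is the following.

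\begin{theorem}\label{TM1}
There is an estimator $\hat\pi_n$, depending only on $Z_0,\dots,Z_n$ and the set $\M$, such that under \emph{(A1)} and \emph{(A3)}, for every $\varepsilon>0$,
$$\Prob^\mu\Bigl(\W(\hat\pi_n,\pi)\le C\bigl(n^{-\min\{s/D,1/2\}}+\varepsilon\bigr)\Bigr)\ge1-2\e^{-\varepsilon^2n}.$$
In particular, for every hypothesis class satisfying \emph{(A2)}, the associated algorithm satisfies
$$\E^\mu[\ex_\pi(\hat h)]\le C\ell_\HH\,n^{-\min\{s/D,1/2\}}.$$
If $(f,p)\in\M^{\rm eq}$ and $s<D$, then the estimator constructed from $\M^{\rm eq}$ in place of $\M$ satisfies $\E^\mu[\W(\hat\pi_n,\pi)]\le Cn^{-s/D}$, and hence $\E^\mu[\ex_\pi(\hat h)]\le C\ell_\HH n^{-s/D}$.
\end{theorem}

\noindent No measure of the size of $\HH$ appears in these bounds, and the estimator does not know $K$ or $D$.

To discuss optimality, let $\sfZ=\sfI$. Let $\M_*$ be the set of systems in $\M$ with $\Lip(f_j)\le\ell$ for every $j$, and let $\M_*^{\rm eq}:=\M_*\cap\M^{\rm eq}$. For a set $\mathscr N$ of systems, define
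$$\mathfrak R^{\rm traj}_n(\mathscr N):=\sup_{\HH}\ \inf_{\mathcal A}\ \sup_{(f,p)\in\mathscr N,\ \mu}\E^\mu\bigl[\ex_\pi(\mathcal A(Z_0,\dots,Z_n))\bigr].$$
Here the first supremum is over all learning problems satisfying (A2) with $\ell_\HH=1$, and the infimum is over all learning algorithms. Every family of $1$-Lipschitz functions $\sfI\to[0,1]$ is the loss class of such a problem: take $\mathsf X=\sfI$, outputs equal to $0$, and $\LL(y,\bar y)=|y-\bar y|$. Define $\mathfrak R^{\rm iid}_n(\mathscr N)$ in the same way, with $Z_0,\dots,Z_n$ drawn independently from $\pi_{f,p}$. Recall that an $\varepsilon$-ERM algorithm returns a hypothesis whose average loss on the data is within $\varepsilon$ of the infimum over $\HH$.

\begin{theorem}\label{TM2}
Let $\sfZ=\sfI$, $s>1$ and $D:=\min\{d,\log k/\log(1/\ell)\}$. The following statements hold for all sufficiently large $n$, where $\asymp$ denotes equality up to constant factors.
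\begin{itemize}
\item[(i)] $\mathfrak R^{\rm traj}_n(\M_*)\asymp n^{-\min\{s/D,1/2\}}$. If $s<D$, then $\mathfrak R^{\rm traj}_n(\M^{\rm eq}_*)\asymp n^{-s/D}$. The lower bounds hold already for stationary chains.
\item[(ii)] If $d\ge3$ and $k\ell^d>1$, then $\mathfrak R^{\rm iid}_n(\M_*)\asymp\mathfrak R^{\rm iid}_n(\M_*^{\rm eq})\asymp n^{-s/(2s+d-2)}$.
\item[(iii)] There are a system in $\M_*^{\rm eq}$ consisting of affine maps and a class satisfying \emph{(A2)} with $\ell_\HH=1$, such that every $\varepsilon$-ERM algorithm with $\varepsilon\le cn^{-1/D}$ has excess risk at least $cn^{-1/D}$ on every sample.
\end{itemize}
\end{theorem}

\noindent In the setting of (ii) we have $D=d$ and
$$\frac1d<\frac{s}{2s+d-2}<\min\Bigl\{\frac sd,\frac12\Bigr\}.$$
Thus the trajectory gives a polynomially better minimax rate than independent data from the same model. With independent data the exponent never reaches $1/2$. With the trajectory it does so at $s=d/2$.

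The estimator in Theorem \ref{TM1} considers all systems and index sequences that reproduce the data. It selects one whose indices look most like i.i.d.\ draws on every region that has a short description. The analysis has three steps.
\begin{itemize}
\item[(a)] The distance between two invariant measures is bounded by a sum of terms of the form (mismatch of probabilities)$\,\times\,$(mean gap between two groups of graphs). This requires no matching of individual maps (Lemma \ref{LEM2}).
\item[(b)] A region on which such a gap is open, with mismatch $\delta$, is visited at most about $\delta^{-2}$ times its description length (Lemma \ref{LEM3}).
\item[(c)] Averages along the trajectory are converted to $\pi$-averages one step of the chain at a time (Lemma \ref{LEM4}). The main costs of these steps are summable, because a composition of many maps typically has a small image. This avoids the logarithm that blocking would produce.
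\end{itemize}

We illustrate the results with three examples.

\begin{example}
Consider the labelled image model of \cite{San}, with possibly nonlinear maps. Let $X_t=\phi_{\vartheta_t}(X_{t-1})$ on $[-1,1]^{d_0}$, where $\sum_jp_j\Lip(\phi_j)<\ell$, and let $Z_t=(X_t,h_0(X_t))$. Suppose that the unknown maps $\phi_j$ and $h_0$ are $s$-H\"older. The chain $\{Z_t\}_{t\ge0}$ is generated by
$$f_j(x,y):=\bigl(\phi_j(x),h_0(\phi_j(x))\bigr).$$
After the output coordinate is multiplied by a small constant, (A1) holds for a suitable $B$. Assumption (A3) holds with $K$ the graph of $h_0$ and $D=d_0$. If $s\ge d_0/2$, every class satisfying (A2) is therefore learnable at the rate $n^{-1/2}$, whether or not it contains $h_0$.\qed
\end{example}

\begin{example}
Let $d=10$, $k=2$ and $\ell=0.95$, so that $k\ell^d>1$. For $s=5$, ERM can be as slow as $n^{-1/10}$, the i.i.d.\ minimax rate is $n^{-5/18}$, and the trajectory rate is $n^{-1/2}$. For $s=9$ and equally likely maps, the last two rates are $n^{-9/26}$ and $n^{-9/10}$.\qed
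\end{example}

\begin{example}
Let $k=2$, $f_1(z)=z/2+b(z)$ and $f_2(z)=z/2-b(z)$, where $b$ is a sum of many small smooth bumps with disjoint supports. Changing the signs of any of the bumps gives a system that reproduces exactly the same trajectories, with different indices. If $p_1=p_2$, the law of the chain is unchanged, so the maps cannot be recovered even up to a permutation. If $p_1\ne p_2$, the transition function changes, so an exact fit to the data does not determine it. Theorem \ref{TM1} holds uniformly over both cases.\qed
\end{example}

These results concern sample size only. We do not claim that the estimator is efficiently computable, and we have not optimized the constants. Theorem \ref{TM2} leaves open the i.i.d.\ rate when $k\ell^d\le1$ or $d\le2$, and the trajectory rate for equally likely maps when $s\ge D$.

\section{Literature review}\label{S3}

Rademacher bounds for dependent data were developed in \cite{MR} for mixing sequences and in \cite{BP} for regenerative Markov chains. Our setting is taken from \cite{San}, although we do not use the main theorem of that article. These works aim to recover i.i.d.-type bounds. So does the recent analysis of one-step prediction in \cite{KVR}, which assumes uniform ergodicity in total variation.

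For Wasserstein-contracting chains on a compact subset of $\R^d$, $d\ge3$, Kloeckner \cite{Klo} and Riekert \cite{Rie} show that the empirical measure converges at the rate $n^{-1/d}$ up to logarithms. See \cite{Klo2} for iterated function systems. This gives the same rate for ERM over any class satisfying (A2). By Theorem \ref{TM2}(iii), no analysis of ERM can improve this exponent in general.

The closest work on the data model is that of Gibson and Lamb \cite{GL}. They reconstruct a finitely generated system from a time series by clustering consecutive pairs of observations into graphs, and they also treat partial observations. They assume that the maps are transversal or otherwise separated, and their theoretical results concern unlimited data and give no rates. The fitting of the probabilities of given maps to a target measure is studied in \cite{SSM}. A generalization bound based on the collage theorem appears in \cite{Vac}. For identifiability and consistency in nonparametric mixtures of regressions, see \cite{AY}. We are not aware of earlier minimax rates in the setting of Section \ref{S2}.

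It is known in other models that dynamics can help in estimating a stationary law. Examples are linear processes \cite{SW} and reversible diffusions \cite{DR}, where the results rely on smooth densities. Our exponents also have familiar counterparts. The rate $n^{-s/d}$ is that of recovering one smooth function from noiseless values at uniformly distributed points \cite{KNS}. The rate $n^{-s/(2s+d-2)}$ is that of estimating an $(s-1)$-smooth density in the distance $\W$ \cite{NWB}. Our i.i.d.\ lower bound realizes such densities as invariant measures, while the upper bound also covers singular ones.

Several tools below are classical. Lemma \ref{LEM1} is the coding argument of Kolmogorov and Tikhomirov \cite{KT}. Inequality \eqref{COLL} is the collage bound that follows from Hutchinson's contraction principle \cite{Hut}. Testing frequencies along predictably selected subsequences is the idea behind calibration \cite{Daw}. In Section \ref{S5} we use Assouad's method (see \cite{Tsy}), the minimum distance estimator of Yatracos \cite{Yat}, and the multiscale decomposition of Dudley \cite{Dud}.

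\section{Proof of Theorem \ref{TM1}}\label{S4}

In this section we assume (A1) and (A3). We put $\beta:=\min\{s/D,1/2\}$ in the general case, and $\beta:=s/D$ in the case of equally likely maps with $s<D$. In both cases $\beta<1$ and $\beta\le s/D$. We also write
$$\nu_n:=\frac1n\sum_{t=0}^{n-1}\delta_{Z_t},\qquad \Sigma_m(V):=\sum_{i=0}^mN_i(V).$$
We begin by discretizing the maps.

\begin{lemma}\label{LEM1}
For $m\ge0$ and $g\in\G$ there is a Borel map $\Pi_mg:\sfI\to\R^d$ with $\|g-\Pi_mg\|_\infty\le C2^{-ms}$, such that for every nonempty $V\subseteq\sfI$ the maps $\Pi_mg$, $g\in\G$, have at most $\exp(C\Sigma_m(V))$ distinct restrictions to $V$.
\end{lemma}

\begin{proof}
It suffices to treat one component of $g$. For a cube $Q$ of generation $i$ with center $x_Q$, and a multi-index $\alpha$ with $|\alpha|\le r$, put
$$v_{Q,\alpha}:=\bigl\lfloor2^{i(s-|\alpha|)}\partial^\alpha g(x_Q)\bigr\rfloor,\qquad T_Q(x):=\sum_{|\alpha|\le r}2^{-i(s-|\alpha|)}v_{Q,\alpha}\frac{(x-x_Q)^\alpha}{\alpha!}.$$
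By Taylor's theorem, $|\partial^\alpha(g-T_Q)|\le C2^{-i(s-|\alpha|)}$ on $Q$ for $|\alpha|\le r$. Define $\Pi_mg:=T_Q$ on each cube $Q$ of generation $m$. The case $\alpha=0$ gives the error bound.

The same estimate shows that, once $T_Q$ is given, there are at most $C$ possible integer vectors $(v_{Q',\alpha})_\alpha$ for each child $Q'$ of $Q$. There are also at most $C$ possibilities in generation $0$. Multiplying over the $\Sigma_m(V)$ cubes of generations $0,\dots,m$ that meet $V$ completes the proof.
\end{proof}

Let $f,g\in\G^k$. A \emph{cut} is a pair $(I,J)$ of subsets of $[k]$ other than $(\emptyset,\emptyset)$ and $([k],[k])$. Its \emph{gap function} is
$$\gamma_{I,J}(z):=\mathrm{dist}\Bigl(\{f_i(z)\}_{i\in I}\cup\{g_j(z)\}_{j\in J},\ \{f_i(z)\}_{i\notin I}\cup\{g_j(z)\}_{j\notin J}\Bigr).$$

\begin{lemma}\label{LEM2}
For $(f,p),(g,q)\in\M$,
$$\W(\pi_{f,p},\pi_{g,q})\le\frac1{1-\ell}\sum_{(I,J)}|p(I)-q(J)|\,\pi_{f,p}(\gamma_{I,J}),$$
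where the sum is over all cuts.
\end{lemma}

\begin{proof}
Let $\PP,\PP'$ be the two transition functions and $\pi,\pi'$ their invariant measures. Since $\W(\pi,\pi')\le\W(\pi\PP,\pi\PP')+\ell\,\W(\pi,\pi')$, we have
\begin{equation}\label{COLL}
\W(\pi,\pi')\le\frac1{1-\ell}\int_\sfZ\W\bigl(\PP(z,\cdot),\PP'(z,\cdot)\bigr)\,\pi(\mathrm dz).
\end{equation}
Fix $z$, and take a minimum spanning tree on $2k$ vertices placed at the points $f_i(z)$ and $g_j(z)$, some of which may coincide. Removing an edge splits the vertices according to a cut $(I,J)$, and different edges give different cuts. By minimality, the length of the edge is $\gamma_{I,J}(z)$. To transport $\PP(z,\cdot)$ to $\PP'(z,\cdot)$ along the tree, one moves the mass $|p(I)-q(J)|$ across this edge. Hence
$$\W\bigl(\PP(z,\cdot),\PP'(z,\cdot)\bigr)\le\sum_{(I,J)}|p(I)-q(J)|\,\gamma_{I,J}(z),$$
and the claim follows from \eqref{COLL}.
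\end{proof}

Let $\Gamma$ be the family of gap functions of all cuts and all pairs of elements of $\G^k$. Its members are uniformly bounded and $2L$-Lipschitz. For $\gamma\in\Gamma$, let $\gamma^{(m)}$ be obtained by applying $\Pi_m$ to the $2k$ maps that define $\gamma$. By Lemma \ref{LEM1}, there is a constant $C_0$ such that $\gamma\le C_0$ and
$$|\gamma-\gamma^{(m)}|\le\tau_m:=C_02^{-ms}.$$
The sets $E_m(\gamma):=\{\gamma^{(m)}>2\tau_m\}$ then satisfy
\begin{equation}\label{SAND}
\{\gamma>3\tau_m\}\subseteq E_m(\gamma)\subseteq\{\gamma>\tau_m\}
\end{equation}
and, for every nonempty $V\subseteq\sfI$,
\begin{equation}\label{TRACE}
\mathrm{card}\{E_m(\gamma)\cap V:\gamma\in\Gamma\}\le\exp(C\Sigma_m(V)).
\end{equation}
Let $M:=\lceil s^{-1}\log_2n\rceil$, so that $c/n\le\tau_M\le C/n$. Since $\tau_m$ decreases geometrically,
\begin{equation}\label{LAYER}
\gamma\le\frac Cn+C\sum_{m=0}^M\tau_m\one_{\{\gamma>4\tau_m\}}\qquad\text{and}\qquad\sum_{m=0}^M\tau_m\one_{E_m(\gamma)}\le2\gamma.
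\end{equation}
We will also use the bound
\begin{equation}\label{GEO}
\sum_{m\ge0}\tau_m\min\{1,x2^{mD}\}\le Cx^\beta,\qquad x>0.
\end{equation}
To obtain it, use $2^{mD}\le2^{ms/\beta}$ and split the sum at $2^{-ms}=x^\beta$. Since $\beta<1$, both parts are geometric sums of order at most $x^\beta$.

We can now define the estimator. For $u\ge1$, let $\mathscr E_u$ be the family of sets $E_m(\gamma)\cap V$, where $m\ge0$, $\gamma\in\Gamma$, and $V$ is a union of cubes of generation $m$ with $\Sigma_m(V)=u$. The pair $(m,V)$ is determined by a rooted subtree of the dyadic tree with $u$ vertices, and there are at most $2^{2^du}$ such subtrees. By \eqref{TRACE},
$$\mathrm{card}(\mathscr E_u)\le\e^{C_1u}$$
for a constant $C_1$ depending only on $d,k,s,B$.

An \emph{explanation} of the data is a system $(g,q)\in\M$ together with a sequence $\mathbf j=(j_1,\dots,j_n)\in[k]^n$ such that $Z_t=g_{j_t}(Z_{t-1})$ for $1\le t\le n$. With $\lambda_i:=2^i/\sqrt n$, its \emph{discrepancy} is
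$$\Delta(q,\mathbf j):=\sup\Bigl(\lambda_i\sum_{t=1}^n\one_E(Z_{t-1})\bigl(\one_J(j_t)-q(J)\bigr)-\frac{\lambda_i^2}8\,n\nu_n(E)-(C_1+1)u-i\Bigr)_+,$$
where the supremum is over integers $u,i\ge1$, sets $E\in\mathscr E_u$ and sets $J\subseteq[k]$. We select an explanation $(g,q,\mathbf j)$ of minimal discrepancy and put
$$\hat\pi_n:=\pi_{g,q}.$$
In the case of equally likely maps we use $\M^{\rm eq}$ in place of $\M$.

The explanations form a compact set, which is nonempty because it contains the true system with the true indices. The discrepancy is a countable supremum of functions that are Borel in the data and continuous in $q$, so it is Borel, and lower semicontinuous in $q$. A Borel function that is lower semicontinuous on the compact sections of a Borel set admits a Borel minimizer \cite{BrP}. Thus $\hat\pi_n$ is well defined and measurable.

From now on, $(g,q,\mathbf j)$ is the selected explanation and $\Delta^*:=\Delta(p,(\vartheta_1,\dots,\vartheta_n))$. The next lemma bounds the gaps between $f$ and $g$ along the trajectory.

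\begin{lemma}\label{LEM3}
We have $\E^\mu[\e^{\Delta^*}]\le1+2^k$. Moreover, almost surely, for every cut $(I,J)$,
$$|p(I)-q(J)|\,\nu_n(\gamma_{I,J})\le C\bigl(n^{-\beta}+\sqrt{\Delta^*/n}\bigr).$$
In the case of equally likely maps, the bound holds with $\Delta^*/n$ in place of $\sqrt{\Delta^*/n}$.
\end{lemma}

\begin{proof}
The index $\vartheta_t$ is independent of $Z_0,\vartheta_1,\dots,\vartheta_{t-1}$. Applying Hoeffding's lemma conditionally at each step, we get, for fixed $E$, $I$ and $\lambda$,
$$\E^\mu\Bigl[\exp\Bigl(\lambda\sum_{t=1}^n\one_E(Z_{t-1})\bigl(\one_I(\vartheta_t)-p(I)\bigr)-\frac{\lambda^2}8\,n\nu_n(E)\Bigr)\Bigr]\le1.$$
Hence $\E^\mu[\e^{\Delta^*}]\le1+2^k\sum_{u,i\ge1}\e^{-u-i}\le1+2^k$.

Fix a cut, and write $\gamma:=\gamma_{I,J}$ and $\delta:=q(J)-p(I)$. Replacing $I$ and $J$ by their complements leaves $\gamma$ unchanged, so we may assume $\delta\ge0$. Suppose first that $\delta>n^{-1/2}$, and choose $i\ge1$ with $\delta\le\lambda_i<2\delta$.

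Fix $m$, let $V$ be the union of the cubes of generation $m$ that meet $K$, and put $E:=E_m(\gamma)\cap V$. Then $E\in\mathscr E_u$ with $u=\Sigma_m(K)\le C2^{mD}$. Since the chain stays in $K$, we have $\nu_n(E)=\nu_n(E_m(\gamma))$.

If $Z_{t-1}\in E$, then $\gamma(Z_{t-1})>0$ by \eqref{SAND}. The points $f_{\vartheta_t}(Z_{t-1})$ and $g_{j_t}(Z_{t-1})$ both equal $Z_t$, so they lie on the same side of the cut. That is,
\begin{equation}\label{AGREE}
\one_I(\vartheta_t)=\one_J(j_t)\qquad\text{whenever }Z_{t-1}\in E.
\end{equation}
Now add the term of $\Delta^*$ indexed by $(u,i,E,I)$ to the term of $\Delta(q,\mathbf j)$ indexed by $(u,i,E,[k]\setminus J)$. By \eqref{AGREE}, the indices cancel. Since $\Delta(q,\mathbf j)\le\Delta^*$, we obtain
$$\Bigl(\lambda_i\delta-\frac{\lambda_i^2}4\Bigr)n\nu_n(E)\le2(C_1+1)u+2i+2\Delta^*.$$
The first factor is at least $3\delta^2/4$. Therefore
$$\nu_n(E_m(\gamma))\le C\min\Bigl\{1,\frac{2^{mD}+\log(2\delta\sqrt n)+\Delta^*}{n\delta^2}\Bigr\}.$$
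Summing over $m$ with \eqref{SAND}, \eqref{LAYER} and \eqref{GEO} gives
\begin{equation}\label{INS}
\delta\,\nu_n(\gamma)\le C\Bigl(\delta^{1-2\beta}n^{-\beta}+\frac{\log(2\delta\sqrt n)}{n\delta}+\min\Bigl\{\delta,\frac{\Delta^*}{n\delta}\Bigr\}\Bigr).
\end{equation}

In the general case $\beta\le1/2$. The three terms in \eqref{INS} are then at most $n^{-\beta}$, $Cn^{-1/2}$ and $\sqrt{\Delta^*/n}$, respectively. If $\delta\le n^{-1/2}$, the claim follows from $\gamma\le C_0$.

For equally likely maps, either $\delta=0$ or $\delta\ge1/k$. The claim follows from \eqref{INS} if $n>k^2$, and from $\gamma\le C_0$ otherwise.
\end{proof}

It remains to pass from $\nu_n$ to $\pi$. The point of the next lemma is that, at the price of a constant factor, its error can be much smaller than $n^{-1/2}$.

\begin{lemma}\label{LEM4}
There is a constant $C_2$ such that
$$\Xi:=\sup_{\gamma\in\Gamma}\bigl(\pi(\gamma)-C_2\nu_n(\gamma)\bigr)_+$$
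satisfies $\E^\mu[\Xi]\le Cn^{-\beta}$ and $\Prob^\mu(\Xi>\E^\mu[\Xi]+C\varepsilon)\le\e^{-\varepsilon^2n}$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
Fix $m\le M$. For a word $w\in[k]^j$, put
$$f_w:=f_{w_j}\circ\dots\circ f_{w_1},\qquad p_w:=\prod_{a=1}^jp_{w_a},\qquad\ell_w:=\min\Bigl\{1,\prod_{a=1}^j\Lip(f_{w_a}|_\sfZ)\Bigr\}.$$
Then $\PP^j\phi=\sum_{w\in[k]^j}p_w\,\phi\circ f_w$, and $\sum_{w\in[k]^j}p_w\ell_w\le\ell^j$ by (A1).

\emph{Step 1: the size of $f_w(K)$.} We claim that
$$N_i(f_w(K))\le C\bigl(1+\ell_w^D2^{iD}\bigr).$$
If $\ell_w=1$, this follows from $f_w(K)\subseteq K$. Otherwise, let $i'\ge0$ be minimal with $\ell_w2^{-i'}\le2^{-i}$, so that $2^{i'}\le\max\{1,2\ell_w2^i\}$. The cubes of generation $i'$ cut $K$ into at most $A2^{i'D}$ pieces, and the image of each piece meets at most $C$ cubes of generation $i$. This proves the claim. Summing over $i\le m$ and using Jensen's inequality, we get
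\begin{equation}\label{SMALL}
\sum_{w\in[k]^j}p_w\Sigma_m(f_w(K))\le C\bigl(m+1+\ell^{j\min\{D,1\}}2^{mD}\bigr).
\end{equation}

\emph{Step 2: one step of the chain.} Let $c_j:=(j+1)^{-2}$. For $w\in[k]^j$ and a Borel set $E$, put
$$\xi_t:=\one_E(f_w(Z_t)),\qquad\bar\xi_t:=\PP(\one_E\circ f_w)(Z_{t-1}).$$
Given the past, $\xi_t$ is a Bernoulli variable with mean $\bar\xi_t$. Since $\e^{-c_j}\le1/(1+c_j)$, the conditional mean of $\e^{-c_j\xi_t}$ is at most $\exp(-c_j\bar\xi_t/(1+c_j))$. Consequently,
$$S_w(E):=\sum_{t=1}^n\bigl(\bar\xi_t-(1+c_j)\xi_t\bigr)\qquad\text{satisfies}\qquad\E^\mu\Bigl[\exp\Bigl(\frac{c_j}{1+c_j}S_w(E)\Bigr)\Bigr]\le1.$$
Because the chain stays in $K$, the variable $S_w(E)$ depends on $E$ only through $E\cap f_w(K)$. By \eqref{TRACE} and Jensen's inequality,
$$\E^\mu\Bigl[\max_{\gamma\in\Gamma}S_w(E_m(\gamma))_+\Bigr]\le C(j+1)^2\,\Sigma_m(f_w(K)).$$
Define $R_j:=\sum_{w\in[k]^j}p_w\max_{\gamma\in\Gamma}S_w(E_m(\gamma))_+$. By \eqref{SMALL},
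\begin{equation}\label{RJ}
\E^\mu[R_j]\le C(j+1)^2\bigl(m+1+\ell^{j\min\{D,1\}}2^{mD}\bigr).
\end{equation}
Averaging the definition of $S_w(E)$ over $w$, we obtain, for every $E=E_m(\gamma)$,
\begin{equation}\label{STEP}
n\nu_n(\PP^{j+1}\one_E)\le(1+c_j)\bigl(n\nu_n(\PP^j\one_E)+1\bigr)+R_j.
\end{equation}
The additional $1$ accounts for the term $t=n$.

\emph{Step 3: iteration.} Let $T:=\lceil2\log n/\log(1/\ell)\rceil$. Since $\prod_{j\ge0}(1+c_j)<6$, iterating \eqref{STEP} gives
$$\nu_n(\PP^T\one_E)\le6\nu_n(E)+\frac6n\Bigl(T+\sum_{j<T}R_j\Bigr).$$
The function $\chi:=\min\{1,(\gamma/\tau_m-3)_+\}$ is $Cn$-Lipschitz, and $\one_{\{\gamma>4\tau_m\}}\le\chi\le\one_E$ by \eqref{SAND}. Hence, everywhere on $\sfZ$,
$$\PP^T\one_E\ge\PP^T\chi\ge\pi(\chi)-Cn\ell^T\ge\pi(\gamma>4\tau_m)-C/n.$$
Together with \eqref{RJ}, this shows that there is a random variable $Y_m\ge0$ with
$$\pi(\gamma>4\tau_m)\le6\nu_n(E_m(\gamma))+Y_m\quad\forall\gamma\in\Gamma,\qquad\E^\mu[Y_m]\le C\,\frac{2^{mD}+\log^4n}n.$$
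We may replace $Y_m$ by $\min\{1,Y_m\}$. The two inequalities in \eqref{LAYER} now yield, for a suitable $C_2$ and all $\gamma\in\Gamma$,
$$\pi(\gamma)\le C_2\nu_n(\gamma)+\frac Cn+C\sum_{m=0}^M\tau_m\min\{1,Y_m\}.$$
By \eqref{GEO}, $\E^\mu[\Xi]\le C(n^{-\beta}+n^{-1}\log^4n)\le Cn^{-\beta}$.

\emph{Step 4: concentration.} We use the martingale argument of \cite[Lemma 4.1]{San} and \cite[Theorem 1.5]{Rie}. The variable $\Xi$ is a function of $Z_0,\dots,Z_{n-1}$ that is $(C/n)$-Lipschitz in each argument. Two chains driven by the same indices are, after $j$ steps, at expected distance at most $2\sqrt d\,\ell^j$. Changing $Z_t$ therefore changes $\E^\mu[\Xi\mid Z_0,\dots,Z_t]$ by at most $C/n$. The Azuma--Hoeffding inequality gives the tail bound.
\end{proof}

We are now ready to prove the theorem.

\begin{proof}[Proof of Theorem \ref{TM1}]
By Lemma \ref{LEM2}, the definition of $\Xi$, and Lemma \ref{LEM3},
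$$\W(\hat\pi_n,\pi)\le C\sum_{(I,J)}|p(I)-q(J)|\bigl(C_2\nu_n(\gamma_{I,J})+\Xi\bigr)\le C\bigl(n^{-\beta}+\sqrt{\Delta^*/n}+\Xi\bigr).$$
By Lemma \ref{LEM3} and Markov's inequality, $\Delta^*\le\log(1+2^k)+\varepsilon^2n$ with probability at least $1-\e^{-\varepsilon^2n}$. Combined with Lemma \ref{LEM4}, this proves the first assertion. Integrating the tail and using \eqref{PLUG} proves the second.

For equally likely maps, the same argument gives $\W(\hat\pi_n,\pi)\le C(n^{-\beta}+\Delta^*/n+\Xi)$ with $\beta=s/D$. Taking expectations completes the proof.
\end{proof}

\begin{remark}
Exact observations are not needed. Suppose that we observe only a rounded value $\tilde Z_t\in\sfI$, a Borel function of $Z_t$ with $|\tilde Z_t-Z_t|\le\eta$ for a known $\eta$. Then the bounds on $\W(\hat\pi_n,\pi)$ hold with an additional term $C\eta$.

Indeed, require of an explanation only that $|\tilde Z_t-g_{j_t}(\tilde Z_{t-1})|\le(1+L)\eta$, and compute $\Delta$ from the rounded data. The true system is still an explanation. For the levels with $\tau_m\ge2(1+L)\eta$, \eqref{SAND} still gives \eqref{AGREE}. For these levels, replacing $K$ by its $\eta$-neighborhood changes $\Sigma_m(K)$ by at most a constant factor. The other levels contribute at most $C\eta$ to \eqref{LAYER}. Finally, $|\gamma(\tilde Z_t)-\gamma(Z_t)|\le2L\eta$. Thus Lemma \ref{LEM3} holds with an additional term $C\eta$, and Lemma \ref{LEM4} is unchanged.\qed
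\end{remark}

\section{Proof of Theorem \ref{TM2}}\label{S5}

The lower bounds use smooth conjugates of one self-similar system. Put $\rho_0:=k^{-1/d}$ and $\rho_*:=\min\{\ell,\rho_0\}=k^{-1/D}$. Let $Ux:=(x_d,x_1,\dots,x_{d-1})$, and let $e_1$ be the first unit vector. For $0<\rho\le\rho_*$, define
$$R:=(1-\rho_0)\prod_{i=1}^d[-\rho_0^{i-1},\rho_0^{i-1}],\qquad a_j(x):=\rho Ux+(1-\rho_0)\frac{2j-1-k}k\,e_1,\quad j\in[k].$$
Each $a_j$ maps $\sfI$ into itself. If $\rho=\rho_0$, the boxes $a_j(R)$ are the $k$ equal slices of $R$ along the first axis. If $\rho<\rho_0$, they lie in the interiors of these slices.

Let $\pi_0$ be the invariant measure of $(a_1,\dots,a_k)$ with equal probabilities. It is the law of $\sum_{t\ge0}(\rho U)^ta_{\vartheta_{t+1}}(0)$. Hence it is symmetric under $x\mapsto-x$ and weakly continuous in $\rho$. It is uniform on $R$ if $\rho=\rho_0$, and is supported in the interior of $R$ otherwise.

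For $m\ge2$, put $\sigma:=\rho^m$. The boxes $R_w:=a_w(R)$, $w\in[k]^m$, are congruent to $\sigma R$ and have disjoint interiors, and
\begin{equation}\label{SELF}
\pi_0=k^{-m}\sum_{w\in[k]^m}\pi_0\circ a_w^{-1}.
\end{equation}

\begin{lemma}\label{LEM5}
Let $m$ be sufficiently large, and let either $\rho=(1-1/m)\rho_*$ or $\rho=\rho_0<\ell$. There are diffeomorphisms $\Phi_\omega$ of $\sfI$ and hypotheses $h_\omega$, indexed by $\omega\in\{-1,1\}^{[k]^m}$, with the following properties.
\begin{itemize}
\item[(a)] The maps $\Phi_\omega\circ a_j\circ\Phi_\omega^{-1}$, with equal probabilities, form a system in $\M_*^{\rm eq}$ with invariant measure $\pi_\omega:=\pi_0\circ\Phi_\omega^{-1}$.
\item[(b)] $\Phi_\omega$ maps each $R_w$ onto itself, and changing $\omega_w$ changes $\Phi_\omega$ only in the interior of $R_w$. The Jacobian determinant of $\Phi_\omega^{-1}$ differs from $1$ by at most $C\sigma^{s-1}$.
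\item[(c)] The class $\{h_\zeta\}$ satisfies \emph{(A2)} with $\ell_\HH=1$, and
$$\ex_{\pi_\omega}(h_\zeta)\ge c\,\sigma^sk^{-m}\,\mathrm{card}\{w:\zeta_w\ne\omega_w\}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Choose a smooth odd function $\psi$, compactly supported in the interior of $R$, such that $\pi_0(|\nabla\psi|^2)>0$ when $\rho=\rho_*$. For instance, multiply $x_1$ by an even cutoff that equals $1$ near an interior point of $R$ in the support of $\pi_0$. By symmetry and weak continuity, $\pi_0(\psi)=0$ and $\pi_0(|\nabla\psi|^2)\ge c$ for our values of $\rho$, once $m$ is large.

Let $\kappa>0$ be a small constant and $b:=\kappa\sigma^{s-1}$. The maps $y\mapsto y\pm b\nabla\psi(y)$ are diffeomorphisms of $R$ that equal the identity near its boundary. They and their inverses are within $Cb$ of the identity in $C^{r+1}$. Define $\Phi_\omega$ to be the identity outside the boxes $R_w$, and
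$$\Phi_\omega(a_w(y)):=a_w\bigl(y+\omega_wb\nabla\psi(y)\bigr),\qquad y\in R.$$
Property (b) is immediate.

By scaling, $\|\partial^\alpha(\Phi_\omega^{\pm1}-\mathrm{id})\|_\infty\le C\kappa\sigma^{s-|\alpha|}$ for $|\alpha|\le r+1$. By the chain rule, the same bounds hold for
$$\Phi_\omega\circ a_j\circ\Phi_\omega^{-1}-a_j=\rho U(\Phi_\omega^{-1}-\mathrm{id})+(\Phi_\omega-\mathrm{id})\circ a_j\circ\Phi_\omega^{-1}.$$
Since $\min\{\sigma^{s-r},\sigma^{s-r-1}x\}\le x^{s-r}$ for $x\ge0$, the derivatives of order $r$ of this difference are $(s-r)$-H\"older with constant $C\kappa$. For small $\kappa$ the conjugated maps therefore belong to $\G$. Their Lipschitz constants are at most $\rho+C\kappa\sigma^{s-1}$. This is at most $\ell$ for small $\kappa$, because $\ell-\rho\ge c/m$ and $m\rho_*^{m(s-1)}$ is bounded. This proves (a).

Finally, put $\psi_w:=\psi\circ a_w^{-1}$ and
$$\LL_{h_\zeta}:=\frac12-c_0\sigma\sum_w\zeta_w\psi_w.$$
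The functions $\psi_w$ have disjoint supports, so for a small constant $c_0$ these losses are $1$-Lipschitz and take values in $[0,1]$. By \eqref{SELF} and Taylor's theorem,
$$\pi_\omega(\psi_w)=k^{-m}\int\psi\bigl(y+\omega_wb\nabla\psi(y)\bigr)\pi_0(\mathrm dy)=k^{-m}\bigl(\omega_wb\,\pi_0(|\nabla\psi|^2)+O(b^2)\bigr).$$
Hence $\omega_w\pi_\omega(\psi_w)\ge c\,k^{-m}\sigma^{s-1}$, which gives (c).
\end{proof}

Suppose that the laws of the data under $\omega$ and $\omega'$ are at total variation distance at most $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. For uniformly distributed $\omega$, any algorithm then gets each coordinate wrong with probability at least $1/4$. By Lemma \ref{LEM5}(c),
\begin{equation}\label{ASS}
\inf_{\mathcal A}\max_\omega\E\bigl[\ex_{\pi_\omega}(\mathcal A(Z_0,\dots,Z_n))\bigr]\ge c\,\sigma^s.
\end{equation}

\begin{proof}[Proof of Theorem \ref{TM2}]
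\emph{(i), upper bounds.} Condition on $Z_0=z$, and let $K$ be the closure of the set of points $f_w(z)$, where $w$ ranges over all finite words. There are at most $2k^m$ words of length at most $m$, and the corresponding points form a $2\sqrt d\,\ell^m$-net of $K$. Together with $N_i(K)\le2^{id}$, this gives (A3) with the stated $D$ and with $A$ depending only on $d,k,\ell$. The upper bounds follow from Theorem \ref{TM1}.

\emph{(i), lower bounds.} Let $m$ be minimal with $k^m\ge2(n+1)$, and take $\rho=(1-1/m)\rho_*$. Then $\sigma\ge\rho_*^m/4\ge cn^{-1/D}$. Let $\{X_t\}_{t\ge0}$ be the stationary chain generated by $a_1,\dots,a_k$. Then $\{\Phi_\omega(X_t)\}_{t\ge0}$ is the stationary chain of the system indexed by $\omega$. Changing $\omega_w$ changes the data only if one of $X_0,\dots,X_n$ lies in the interior of $R_w$. By \eqref{SELF}, this has probability at most $(n+1)k^{-m}\le1/2$. Thus \eqref{ASS} gives
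$$\mathfrak R^{\rm traj}_n(\M_*)\ge\mathfrak R^{\rm traj}_n(\M_*^{\rm eq})\ge cn^{-s/D}.$$

For the bound $cn^{-1/2}$, take the constant maps $f_1\equiv e_1$ and $f_j\equiv-e_1$ for $j\ge2$. Let $p_1=1-p_2=1/2\pm cn^{-1/2}$, and use the two losses $(1\pm z_1)/2$. The stationary data are independent coin tosses. For small $c$, Pinsker's inequality shows that their two laws are at total variation distance at most $1/2$. The wrong hypothesis has excess risk $2cn^{-1/2}$, and the bound follows.

\emph{(ii), lower bound.} Here $\rho_0<\ell$, and we take $\rho=\rho_0$. Then $\pi_0$ is uniform on $R$ and $\pi_0(R_w)=\sigma^d$. By Lemma \ref{LEM5}(b), the density of $\pi_\omega$ with respect to $\pi_0$ is $1+O(\sigma^{s-1})$, and changing $\omega_w$ changes it only on $R_w$. The Kullback--Leibler divergence between the two corresponding samples is therefore at most $Cn\sigma^{2s-2+d}$. Choose $m$ minimal such that this is at most $1/2$. Then $\sigma\ge cn^{-1/(2s+d-2)}$, and Pinsker's inequality allows us to apply \eqref{ASS}.

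\emph{(ii), upper bound.} Fix $m\ge1$. Call two systems in $\M_*$ equivalent if they have the same $\Pi_mf_j$ and the same $\lfloor2^{ms}p_j\rfloor$ for every $j$. By Lemma \ref{LEM1}, there are $N\le\exp(C2^{md})$ classes. By \eqref{COLL}, equivalent systems have invariant measures at distance at most $C2^{-ms}$.

Let $\mu_1,\dots,\mu_N$ be the invariant measures of a set of representatives. Choose $1$-Lipschitz functions $\phi_{ab}$ with $(\mu_a-\mu_b)(\phi_{ab})=\W(\mu_a,\mu_b)$, and put $\|\nu\|_*:=\max_{a,b}|\nu(\phi_{ab})|$. Let $\nu_n$ be the empirical measure of $n$ of the independent observations, and let $\hat\pi$ be a measure $\mu_a$ that minimizes $\|\mu_a-\nu_n\|_*$. If $\mu_b$ represents the class of the true system, then
$$\W(\hat\pi,\mu_b)\le\|\hat\pi-\mu_b\|_*\le2\|\mu_b-\nu_n\|_*\le2\W(\mu_b,\pi)+2\|\nu_n-\pi\|_*.$$
Hence $\W(\hat\pi,\pi)\le C2^{-ms}+2\|\nu_n-\pi\|_*$.

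For a $1$-Lipschitz function $\phi$, let $\phi^{(i)}$ take on each cube of generation $i$ the value of $\phi$ at its center. The function $\phi^{(0)}$ is constant. The difference $\phi^{(i)}-\phi^{(i-1)}$ is constant on the cubes $Q$ of generation $i$ and is bounded by $C2^{-i}$. By the Cauchy--Schwarz inequality,
$$\E\Bigl[\max_{a,b}\bigl|(\nu_n-\pi)(\phi_{ab}^{(i)}-\phi_{ab}^{(i-1)})\bigr|\Bigr]\le C2^{-i}\sum_Q\sqrt{\pi(Q)/n}\le C2^{i(d/2-1)}n^{-1/2}.$$
The $N^2$ remainders $\phi_{ab}-\phi_{ab}^{(m)}$ are bounded by $C2^{-m}$. By Hoeffding's inequality, they contribute at most $C2^{-m}\sqrt{\log(2N^2)/n}$ in expectation. Since $d\ge3$, summing over $i\le m$ gives
$$\E[\W(\hat\pi,\pi)]\le C\bigl(2^{-ms}+2^{m(d/2-1)}n^{-1/2}\bigr).$$
Choosing $2^m\asymp n^{1/(2s+d-2)}$ and using \eqref{PLUG} proves (ii).

\emph{(iii).} Take the system $(a_1,\dots,a_k)$ with $\rho=\rho_*$ and equal probabilities. By comparing volumes, a ball of radius $\sigma$ meets at most $C_3$ of the boxes $R_w$, for a constant $C_3$. By \eqref{SELF}, its $\pi_0$-measure is at most $C_3k^{-m}$. Let $m$ be minimal with $C_3(n+1)k^{-m}\le1/2$, so that $\sigma\asymp n^{-1/D}$.

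Let the loss class consist of the constant $\sigma/4$ and the functions $\min\{1,\mathrm{dist}(\cdot,S)\}$, where $S\subseteq\sfI$ is nonempty and has at most $n+1$ points. Each of the latter has risk at least $\sigma/2$, and one of them vanishes on the whole sample. If $\varepsilon<\sigma/4$, an $\varepsilon$-ERM algorithm therefore never returns the constant, and its excess risk is at least $\sigma/4$.
\end{proof}

\end{document}
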